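# Cross-Validating the Error Rate via Cut Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ideally, $k$-fold cross-validation has $k$ times less variance than a single hold-out. Loss stability guarantees this for classifiers only if replacing one of $N$ examples changes a prediction with probability about $1/N$. In high dimension that probability can be $1/\sqrt N$, even for regularized least squares. We introduce *cut stability*, a measure of the joint influence of the examples on a classifier's real-valued scores. We show that bounded cut stability gives the full variance reduction, up to a factor $\log k$, on average over the decision threshold, and that this relationship is near-optimal. As a consequence, the leave-one-out error curve of the least-squares SVM at constant regularization has mean squared error $O(\log^3N/N)$, for every bounded kernel and every distribution.

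## 1. Introduction

The quantity most often cross-validated is the error rate of a classifier. One hopes that $k$-fold cross-validation on $N$ examples is as accurate as an independent test set of size $N$. Its variance would then be $O(1/N)$, a factor $k$ below that of one fold.

Kumar, Lokshtanov, Vassilvitskii, and Vattani (2013) proved that the variance exceeds this ideal by at most the *loss stability* of the algorithm. They verified that this term is small for mean estimation and nearest-neighbor rules, and left popular algorithms such as SVMs open.

For the error rate there is an obstacle to carrying out this program. In high dimension, one training example typically moves a score by about $1/\sqrt N$. For a smooth loss this change is squared, which gives $1/N$. For the zero-one loss it flips the prediction with probability about $1/\sqrt N$, and squaring gains nothing. The bound then improves on the hold-out only when $k\gg\sqrt N$, and gives accuracy $N^{-1/4}$ for leave-one-out. Nor can one hope for $O(1/N)$ in all cases, since the majority rule has variance of order $\sqrt k/N$ (Nachum et al., 2025).

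In this work we show that, for a broad class of algorithms, such failures are confined to a small set of decision thresholds. We arrange the effects of single examples on the held-out scores in a matrix, and let $\Lambda$ be its normalized cut norm. Our main result is

$$\int_0^1 \mathbf{var}\big(\text{cross-validation error at threshold }\tau\big)\,d\tau\;\le\;\frac{3+12\,\Lambda\ln k}{N}.$$

It needs no assumption on margins, densities, dimension, or noise. The idea is that two held-out examples are correlated only if each can change a prediction on the other's side, and this forces two scores to nearly coincide. A symmetry argument turns the weighted count of such coincidences into a *signed* sum of influences, in which cancellation can be used.

We then show that $\Lambda=O(\log^2N)$ for the least-squares SVM under every distribution, and $\Lambda=N^{o(1)}$ for regularized logistic regression with high-dimensional sub-Gaussian features. At most thresholds, leave-one-out therefore has accuracy $N^{-1/2+o(1)}$, including in cases where loss stability provably gives only $N^{-1/4}$. Finally, we prove a companion result for monotone rules, in which the threshold is fixed and the label noise varies.

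## 2. Related work

Blum, Kalai, and Langford (1999) showed that cross-validation is never worse than a hold-out. Kale et al. (2011) and Kumar et al. (2013) quantified the gain through stability. Related stability conditions underlie the central limit theorems of Bayle et al. (2020) and Austern and Zhou (2020). Without conditions the gain can be a mere constant (Kumar et al., 2013), and Pintelas (2027) found the sharp constant. Nachum et al. (2025; 2026) proved worst-case lower bounds of order $\sqrt k/N$ for empirical risk minimizers, and observed that loss stability is not tight for majority.

Distribution-free guarantees for local rules go back to Devroye and Wagner (1979). For regularized kernel methods they come from uniform stability (Bousquet & Elisseeff, 2002), which does not vanish at the regularization level studied here. In high dimension, Rahnama Rad et al. (2020) proved $O(1/N)$ bounds for smooth evaluation losses under assumptions on the design. Patil et al. (2022) proved consistency for the error distribution of ridge regression. Pintelas (2027) obtained exact variance laws for linear regression models, and notes that classification is not covered. We know of no earlier distribution-free bound near $1/N$ for the zero-one loss of a regularized linear classifier in this regime, even on average over thresholds.

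Our proofs borrow several tools. The cut norm is, up to a constant, that of Frieze and Kannan (1999). The covariance expansion in Lemma 2 appears in Pintelas (2027); see also O'Connell and Speiser (2026). Lemma 3 combines the covariance identity of Kumar et al. (2013), a paired ghost sample as in Steinke and Zakynthinou (2020), and the exchangeable-pair device of Stein (1986). Lemma 4 is a smoothed form of the triangular truncation bound of Kwapień and Pełczyński (1970). Section 6 uses the self-concordance of the logistic loss (Bach, 2010).

## 3. Preliminaries

Examples $z=(x,y)\in\mathcal X\times\{\pm1\}$ are drawn i.i.d. from a distribution $\mathcal D$. A sample $U$ of size $N=nk$ is divided into $k\ge2$ folds $T_1,\dots,T_k$ of size $n$. Each training set has size $m=N-n$, and we put $q=m+1\le N$.

We write $\ell(S,z)$ for the loss on $z$ of the hypothesis trained on $S$. It is bounded, measurable, and symmetric in $S$. The unbiased loss is $\ell'(S,z)=\ell(S,z)-\mathrm E_{z'}\ell(S,z')$, and the discrepancies are

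$$\mathtt{disc}_i=\frac1n\sum_{z\in T_i}\ell'(U\setminus T_i,z),\qquad \mathtt{disc_{cv}}=\frac1k\sum_{i=1}^k\mathtt{disc}_i .$$

As in Blum et al. (1999), the quantity being estimated is thus the average risk of the $k$ trained hypotheses. The discrepancies have mean zero and are linear in $\ell$. Symmetry and Jensen's inequality give

$$\mathbf{var}(\mathtt{disc_{cv}})=\tfrac1k\mathbf{var}(\mathtt{disc}_1)+\tfrac mN\,\mathbf{cov}(\mathtt{disc}_1,\mathtt{disc}_2),\tag{1}$$

$$\mathbf{var}(\mathtt{disc_{cv}})\le\mathbf{var}(\mathtt{disc}_1)\le\tfrac1n\,\mathrm E[\ell(S,z)^2].\tag{2}$$

Let $|S|=m$, and let $S'$ be $S$ with one example redrawn. The loss stability is $\mathrm{ls}=\mathrm E(\ell'(S,z)-\ell'(S',z))^2$. The mean-square stability $\mathrm{mss}$ is the same expression with $\ell$ in place of $\ell'$. Kumar et al. (2013, Theorem 1 and Lemma 2) proved

$$\mathbf{var}(\mathtt{disc_{cv}})\le\tfrac1k\mathbf{var}(\mathtt{disc}_1)+\tfrac mN\,\mathrm{ls},\qquad \mathrm{ls}\le\mathrm{mss}.\tag{3}$$

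A *scoring algorithm* $\mathcal A$ symmetrically maps $S$ to a function $f_S:\mathcal X\to[0,1]$. At threshold $\tau$ it predicts $+1$ exactly when $f_S(x)>\tau$. Its zero-one loss is

$$\ell_\tau(S,z)=\tfrac{1+y}2-y\,\mathbf 1\{f_S(x)>\tau\}.$$

We write $\mathtt{disc_{cv}}(\tau)$, $\mathrm{ls}(\tau)$, and $\mathrm{mss}(\tau)$ for the corresponding quantities.

## 4. Cut stability

The *cut norm* of a $q\times q$ matrix is $\|M\|_\square=\max_{s,t\in[-1,1]^q}s^\top Mt$.

Draw a sample $V=(z_1,\dots,z_q)$ and an independent ghost sample $(\tilde z_1,\dots,\tilde z_q)$. Let $\pi_j$ be the map that exchanges $z_j$ and $\tilde z_j$. These maps commute and preserve the joint distribution. Put $x_i^0=x_i$ and $x_i^1=\tilde x_i$. For $a\in\{0,1\}$, define the held-out scores and the influence matrices by

$$p_i^a=f_{V\setminus z_i}(x_i^a),\qquad M^a_{ij}=p_i^a-p_i^a\circ\pi_j\quad(i\ne j),\qquad M^a_{ii}=0 .$$

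So $M^a_{ij}$ is the change in a held-out score when the $j$th training example is redrawn.

**Definition 1 (Cut stability).** *The cut stability of $\mathcal A$ is*

$$\mathrm{cs}(\mathcal A)=\frac1q\,\mathrm E\big[\|M^0\|_\square+\|M^1\|_\square\big].$$

We first compare it with mean-square stability.

**Lemma 1.** $\mathrm{cs}(\mathcal A)\le 2m\int_0^1\mathrm{mss}(\tau)\,d\tau$.

*Proof.* Two scores give different predictions exactly when $\tau$ lies between them. Hence $\int_0^1\mathrm{mss}(\tau)\,d\tau=\mathrm E|M^a_{12}|$. Now use $\|M\|_\square\le\sum_{i,j}|M_{ij}|$. □

The last step can be very wasteful. A matrix with independent random entries $\pm1/\sqrt q$ has cut norm $O(q)$, while its absolute entries sum to $q^{3/2}$. Cut stability gains by retaining this cancellation.

## 5. Cross-validation from cut stability

**Theorem 1.** *For every distribution, every $n\ge1$ and $k\ge2$, and every scoring algorithm with $\mathrm{cs}(\mathcal A)\le\Lambda$,*

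$$\int_0^1\mathbf{var}\big(\mathtt{disc_{cv}}(\tau)\big)\,d\tau\le\frac{3+12\,\Lambda\ln k}{N}.$$

The left side is the expected squared $L_2$ distance between the cross-validated error curve and its target. Write $A=3+12\Lambda\ln k$. By Markov's inequality, the variance is at most $A/(\eta N)$ outside a set of thresholds of measure at most $\eta$. The same bound holds in expectation for a threshold drawn uniformly from any interval of length $\eta$. When error rates are bounded away from $0$ and $1$, we have $\mathbf{var}(\mathtt{disc}_1)=\Theta(1/n)$, so the variance reduction is $\Omega(\eta k/A)$.

The proof has three steps. The first reduces every $k$ to leave-one-out. Let $G=\frac1q\sum_i\ell'(V\setminus z_i,z_i)$.

**Lemma 2.** *If $\ell$ takes values in $[0,1]$, then $\mathbf{var}(\mathtt{disc_{cv}})\le\frac1{4N}+\frac qN\,\mathrm E[G^2]$.*

*Proof.* The decomposition of Hoeffding (1948) gives $\ell'(S,z)=\sum_{B\subseteq S}F_{|B|}(B;z)$. Here $F_d$ is symmetric in its first $d$ arguments and has mean zero in each argument, including $z$. Two terms are orthogonal unless they involve the same set of examples. Put $\alpha_d=\mathrm E F_d^2$ and $\gamma_0=0$. For $|B|=d-1$, put

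$$\gamma_d=\mathrm E\big[F_d(B\cup z';z)\,F_d(B\cup z;z')\big].$$

Fix $z\in T_1$ and $z'\in T_2$. A set of examples shared by their expansions contains $z$ and $z'$, and its other members lie outside $T_1\cup T_2$. Therefore

$$\mathbf{cov}(\mathtt{disc}_1,\mathtt{disc}_2)=\sum_{d\ge1}\binom{m-n}{d-1}\gamma_d\le\sum_{d\ge1}\binom{m-1}{d-1}\max(\gamma_d,0).$$

In $qG$, the terms involving a given set of $d+1$ examples sum to a variable with second moment $(d+1)(\alpha_d+d\gamma_d)\ge0$. Hence

$$\mathrm E[G^2]=\frac1q\sum_{d\ge0}\binom md(\alpha_d+d\gamma_d)\ge\frac mq\sum_{d\ge1}\binom{m-1}{d-1}\max(\gamma_d,0).$$

Substitute into (1) and use $\mathbf{var}(\mathtt{disc}_1)\le1/(4n)$. □

Next we smooth the threshold slightly. Let $\zeta,\zeta'$ be independent and uniform on $[-\frac1{2k},\frac1{2k}]$. Define

$$\hat\ell_\tau=\mathrm E_\zeta[\ell_{\tau+\zeta}],\qquad \xi=\zeta-\zeta',\qquad \kappa(u)=\Pr[\xi\le u]-\tfrac12 .$$

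Let $G_\tau$ be $G$ for the loss $\hat\ell_\tau$. The key lemma bounds its second moment by a sum in which the influences keep their signs.

**Lemma 3.**

$$\int_0^1\mathrm E[G_\tau^2]\,d\tau\le\frac1q+\frac1{q^2}\sum_{a,b\in\{0,1\}}\mathrm E\sum_{i,j}M^a_{ij}\,\kappa(p_i^a-p_j^b).$$

*Proof.* Let $g_i=\hat\ell_\tau(V\setminus z_i,z_i)-\hat\ell_\tau(V\setminus z_i,\tilde z_i)$. Then $G_\tau=\mathrm E[\frac1q\sum_ig_i\mid V]$ and $|g_i|\le1$, so

$$\mathrm E[G_\tau^2]\le\frac1q+\frac1{q^2}\sum_{i\ne j}\mathrm E[g_ig_j].\tag{4}$$

Fix $i\ne j$. Since $g_i\circ\pi_i=-g_i$ and $g_j\circ\pi_j=-g_j$, expanding the product shows that

$$\mathrm E[g_ig_j]=\tfrac14\,\mathrm E\big[(g_i-g_i\circ\pi_j)(g_j-g_j\circ\pi_i)\big].$$

Let $I^a$ be the closed interval with endpoints $p_i^a$ and $p_i^a\circ\pi_j$. Let $J^b$ be the one with endpoints $p_j^b$ and $p_j^b\circ\pi_i$. We have $|g_i-g_i\circ\pi_j|\le\sum_a\Pr_\zeta[\tau+\zeta\in I^a]$, and similarly for the other factor. Integrating over $\tau$ gives

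$$\int_0^1\mathrm E[g_ig_j]\,d\tau\le\frac14\sum_{a,b}\mathrm E\,\big|I^a\cap(J^b+\xi)\big|.\tag{5}$$

If two closed intervals meet, each end of their intersection is an endpoint of one interval that lies in the other. Hence

$$2|I\cap J|\le|I|\cdot\#\{\text{endpoints of }J\text{ in }I\}+|J|\cdot\#\{\text{endpoints of }I\text{ in }J\}.$$

Apply this in (5). The map $\pi_i$ exchanges the two endpoints of $J^b$ and exchanges $I^0$ with $I^1$. After summing over $a$, the two endpoints of $J^b$ therefore contribute equally. The same holds with $i$ and $j$ interchanged, and $\xi$ is symmetric. Thus

$$\int_0^1\mathrm E[g_ig_j]\,d\tau\le\frac{C_{ij}+C_{ji}}4,\qquad C_{ij}=\sum_{a,b}\mathrm E\Big[|I^a|\,\Pr_\xi[p_j^b+\xi\in I^a]\Big].$$

Because $\kappa$ is nondecreasing,

$$|I^a|\,\Pr_\xi[p_j^b+\xi\in I^a]=M^a_{ij}\,\kappa(p_i^a-p_j^b)-M^a_{ij}\,\kappa(p_i^a\circ\pi_j-p_j^b).$$

The map $\pi_j$ changes the sign of $M^a_{ij}$ and exchanges $p_j^0$ with $p_j^1$. After summing over $b$, the two terms on the right, taken with their signs, have equal expectations. So $C_{ij}=2\sum_{a,b}\mathrm E[M^a_{ij}\kappa(p_i^a-p_j^b)]$. Sum over $i\ne j$ and use (4). □

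The last step controls this sum for arbitrary scores, so their dependence on the matrix is harmless.

**Lemma 4.** *For every matrix $M$ and all $u,v\in[0,1]^q$,*

$$\Big|\sum_{i,j}M_{ij}\,\kappa(u_i-v_j)\Big|\le3\ln k\;\|M\|_\square .$$

*Proof.* The characteristic function of $\xi$ is $\chi(\omega)=\big(\frac{\sin(\omega/2k)}{\omega/2k}\big)^2\le\min(1,4k^2/\omega^2)$. Fourier inversion gives

$$\kappa(u)=\frac1\pi\int_0^\infty\chi(\omega)\frac{\sin\omega u}{\omega}\,d\omega .$$

Write $\sin\omega(u_i-v_j)=\sin\omega u_i\cos\omega v_j-\cos\omega u_i\sin\omega v_j$. This shows that $|\sum M_{ij}\sin\omega(u_i-v_j)|\le2\min(1,\omega)\|M\|_\square$. Splitting the integral at $1$ and $2k$ gives the factor $\frac2\pi(1+\ln 2k+\frac12)$, which is at most $3\ln k$. □

*Proof of Theorem 1.* Lemmas 3 and 4 give $\int_0^1\mathrm E[G_\tau^2]\,d\tau\le(1+6\Lambda\ln k)/q$. By Lemma 2, the integrated variance for the loss $\hat\ell_\tau$ is at most $(\frac54+6\Lambda\ln k)/N$.

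For every $S$ and $z$ we have $\int_{\mathbb R}(\ell_\tau-\hat\ell_\tau)^2d\tau=1/(12k)$. By (2), the integrated variance for $\ell_\tau-\hat\ell_\tau$ is at most $1/(12N)$. The variance of a sum of two variables is at most twice the sum of their variances, and the theorem follows. □

## 6. Are kernel machines cut stable?

Suppose the features lie in a separable Hilbert space and satisfy $\|x\|^2\le R$. Consider

$$w_S=\arg\min_w\ \tfrac12\|w\|^2+\sum_{z\in S}\phi_z(w\cdot x),\qquad f_S(x)=\sigma(w_S\cdot x),$$

where $\sigma(t)=1/(1+e^{-t})$ serves only to put the scores in $[0,1]$. We treat two training losses:

- $\phi_z(t)=\frac12(y-t)^2$, the least-squares SVM (Suykens & Vandewalle, 1999), also known as kernel ridge classification;
- $\phi_z(t)=\ln(1+e^{-yt})$, logistic regression.

A kernel bounded by $1$ with the usual cost parameter $C$ corresponds to $R=C$. An intercept may be included as a penalized constant feature. Throughout this section, $c$ denotes constants that depend only on $R$.

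Let $W_l=\phi''_{z_l}(w_V\cdot x_l)$ and $W_{\min}=\min_lW_l$. For the squared loss, $W_{\min}=1$.

**Theorem 2.** *For both losses and every distribution, $\mathrm{cs}(\mathcal A)\le c\,\big(\ln^2N+\mathrm E[W_{\min}^{-2}]\big)$.*

**Corollary 1.** *Let $2\le k\le N$.*

*(a) For the least-squares SVM and every distribution,*

$$\int_0^1\mathbf{var}\big(\mathtt{disc_{cv}}(\tau)\big)\,d\tau\le\frac{c\,\ln^2N\,\ln k}{N}.$$

*(b) For logistic regression, suppose $\Pr[\sqrt N\,|\nu\cdot x|>t]\le2e^{-t^2/K}$ for all unit vectors $\nu$ and all $t>0$. Then, whatever the labels, the integral is at most $e^{O(\sqrt{\ln N})}/N$, with constants depending only on $R$ and $K$.*

The condition in (b) holds, for example, for features uniform on a unit sphere of dimension $\Omega(N)$.

*Proof.* Part (a) follows from Theorems 1 and 2. For (b), comparison with $w=0$ gives $\|w_{V\setminus z_l}\|^2\le2N$. Strong convexity gives $|w_V\cdot x_l|\le|w_{V\setminus z_l}\cdot x_l|+R$. Since $x_l$ is independent of $w_{V\setminus z_l}$,

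$$\Pr\big[\max_l|w_V\cdot x_l|>R+t\big]\le2Ne^{-t^2/2K}.$$

As $1/W_l\le4e^{|w_V\cdot x_l|}$, integrating this tail yields $\mathrm E[W_{\min}^{-2}]\le e^{O(\sqrt{\ln N})}$. □

To prove Theorem 2 we show that each influence is an inner product of a row vector and a column vector, up to errors that are small in total.

**Change of coordinates.** Fix the $2q$ examples and work in the span of their features. Let $H=I+\sum_lW_lx_lx_l^\top$. For each example put $\psi_z(t)=\phi'_z(w_V\cdot x+t)$, which is 1-Lipschitz. Now substitute $w=w_V+H^{-1/2}u$, and replace every feature vector $x$ by $H^{-1/2}x$. In these coordinates,

$$\|x\|^2\le R,\qquad \sum_lW_lx_lx_l^\top\preceq I.\tag{6}$$

Define $\beta=1+\big\|\sum_l(x_lx_l^\top+\tilde x_l\tilde x_l^\top)\big\|$. The gradient of the objective for $V$ is

$$\Gamma(u)=u+\sum_l\rho_l(x_l\cdot u)\,x_l,\qquad \rho_l(t)=\psi_{z_l}(t)-\psi_{z_l}(0)-W_lt,$$

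and $\rho_l(0)=\rho_l'(0)=0$. Deleting $z_i$ adds $A_i$ to this gradient, and exchanging $z_j$ for $\tilde z_j$ adds $B_j$, where

$$A_i(u)=-\psi_{z_i}(x_i\cdot u)\,x_i,\qquad B_j(u)=\psi_{\tilde z_j}(\tilde x_j\cdot u)\,\tilde x_j-\psi_{z_j}(x_j\cdot u)\,x_j .$$

For $i\neq j$, let $v_i$, $u_j$, and $u_{ij}$ be the zeros of $\Gamma+A_i$, $\Gamma+B_j$, and $\Gamma+A_i+B_j$.

For the squared loss, $\rho_l=0$, and we let $\Omega$ be the whole space. For the logistic loss, let $\Omega=\{u:\|H^{-1/2}u\|\le3\sqrt R\}$. Since $|\phi'|\le1$, changing the weight of one example within $[0,1]$ moves $w$ by at most $\sqrt R$. So $\Omega$ contains $v_i+u_j$ and the zeros of $\Gamma+\theta A_i+\theta'B_j$ for all $\theta,\theta'\in[0,1]$. On $\Omega$ we have $|x\cdot u|\le3R$. The logistic loss satisfies $|\phi'''|,|\phi''''|\le\phi''$, so

$$|\rho_l''(t)|,\ |\rho_l'''(t)|\le cW_l\qquad(|t|\le6R).\tag{7}$$

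For both losses, each curvature changes by a factor of at most $e^{3R}$ on $\Omega$. Removing two examples shrinks $H$ by a factor of at most $1+2R$. Hence

$$\nabla(\Gamma+\theta A_i+\theta'B_j)\succeq I/c\quad\text{on }\Omega.\tag{8}$$

Fix $a\in\{0,1\}$, and let $b_i=[\nabla(\Gamma+A_i)(v_i)]^{-1}x_i^a$. By (8), $\|b_i\|\le c$. For a sequence of vectors $g=(g_1,\dots,g_q)$, write $\Phi(g)=\max_{\|\nu\|=1}\sum_j(\nu\cdot g_j)^2$. The next lemma says that the effects of different examples cannot pile up in one direction.

**Lemma 5.** *We have $\Phi(b)\le c\beta$ and $\sum_i(\|v_i\|^2+\|u_i\|^2)\le c\beta q$. For all $t\in[-1,1]^q$ we have $\|\sum_jt_ju_j\|^2\le c\beta^2q$. For the logistic loss, moreover, $\|v_i\|\le c$ and $\Phi(u)\le c\beta$.*

*Proof.* Take the squared loss first. Here $b_i=x_i^a+(x_i\cdot b_i)x_i$, so $\Phi(b)\le c\beta$. In the original coordinates,

$$w_V^\top Hw_V=\sum_ly_l\,(w_V\cdot x_l)\le\sqrt{q\,w_V^\top Hw_V},$$

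so $w_V^\top Hw_V\le q$. The sum of $\psi_z(0)^2$ over all $2q$ examples is therefore at most $4q+2\beta q$. By (8), $\|v_i\|\le c\|A_i(0)\|$ and $\|u_j\|\le c\|B_j(0)\|$, which gives the second claim. Finally, $u_j=-B_j(u_j)$ is a combination of $x_j$ and $\tilde x_j$. The squares of all these coefficients sum to at most $c\beta q$, which gives the third claim.

For the logistic loss, $|\psi_z|\le1$ and (8) give $\|v_i\|,\|u_j\|\le c$. It remains to bound $\Phi(u)$ and $\Phi(b)$. Suppose that $h_j\in\Omega$, that $\|g_j\|\le c$, and that

$$g_j=\lambda_jx_j+\tilde\lambda_j\tilde x_j-\sum_l\rho_l'(x_l\cdot h_j)(x_l\cdot g_j)\,x_l,\qquad|\lambda_j|,|\tilde\lambda_j|\le c.\tag{9}$$

Take the inner product of the last sum with a unit vector $\nu$. By (6), (7), and Cauchy–Schwarz, its square is at most $c\sum_lW_l(x_l\cdot h_j)^2(\nu\cdot x_l)^2$. Summing over $j$ and using (6) again gives

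$$\Phi(g)\le c\beta+c\,\Phi(h).\tag{10}$$

Let $u_j(\theta)$ be the zero of $\Gamma+\theta B_j$, so that $u_j(0)=0$. Differentiating in $\theta$ and using (8) shows that (9) holds with $g_j=\dot u_j(\theta)$ and $h_j=u_j(\theta)$. Therefore

$$\Phi(u(\theta))\le\int_0^\theta\Phi(\dot u(s))\,ds\le c\beta+c\int_0^\theta\Phi(u(s))\,ds .$$

Grönwall's inequality gives $\Phi(u)\le c\beta$. The same argument with $A_i$ gives $\Phi(v)\le c\beta$. By its definition, $b$ satisfies (9) with $h=v$, so (10) gives $\Phi(b)\le c\beta$. □

Let $P_{ij}=x_i^a\cdot(u_{ij}-v_i)$ for $i\ne j$, and $P_{ii}=0$. This is the change in the held-out score before $\sigma$ is applied.

**Lemma 6.** $\displaystyle\sum_{i\ne j}|P_{ij}-b_i\cdot u_j|\le c\beta^2q$ *and* $\displaystyle\sum_{i\ne j}P_{ij}^2\le c\beta^2q$.

*Proof.* Fix $i\ne j$. Write $s_l=x_l\cdot v_i$, $t_l=x_l\cdot u_j$, and $e=u_{ij}-v_i-u_j$. Define

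$$Q_{ij}=t_i^2+\sum_{x\in\{x_j,\tilde x_j\}}\big((x\cdot v_i)^2+(x\cdot b_i)^2\big)+\sum_lW_l\big(s_l^2+(x_l\cdot b_i)^2\big)t_l^2 .$$

For the squared loss, omit the last sum; all terms involving $\rho_l$ below then vanish.

By Lemma 5 and the definition of $\beta$, the first two terms sum over $i,j$ to at most $c\beta^2q$. For the last term, sum first over $j$ using $\Phi(u)\le c\beta$, and then over $l$ using (6). We obtain $\sum_{i\ne j}Q_{ij}\le c\beta^2q$.

We first bound $e$. The value of $\Gamma+A_i+B_j$ at $v_i+u_j$ is

$$\sum_l\big[\rho_l(s_l+t_l)-\rho_l(s_l)-\rho_l(t_l)\big]x_l+\big[A_i(v_i+u_j)-A_i(v_i)\big]+\big[B_j(v_i+u_j)-B_j(u_j)\big].$$

By (7), the $l$th coefficient in the sum is at most $cW_l|s_lt_l|$ in absolute value. By (6), $\|\sum_lW_l\lambda_lx_l\|^2\le\sum_lW_l\lambda_l^2$ for all reals $\lambda_l$. Since each $\psi_z$ is 1-Lipschitz, the displayed vector has squared norm at most $cQ_{ij}$. Then (8) gives $\|e\|^2\le cQ_{ij}$. As $P_{ij}=x_i^a\cdot u_j+x_i^a\cdot e$, the second claim follows.

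For the first claim, put $r_l(s,t)=\rho_l(s+t)-\rho_l(s)-\rho_l'(s)t$. The equations defining $u_{ij}$ and $u_j$ can be written as

$$\nabla(\Gamma+A_i)(v_i)\,(u_{ij}-v_i)+\sum_{l\ne i}r_l(s_l,\,t_l+x_l\cdot e)\,x_l+B_j(u_{ij})=0,$$

$$u_j+\sum_lr_l(0,t_l)\,x_l+B_j(u_j)=0 .$$

By (7), $|\partial_sr_l|\le cW_lt^2$ and $|\partial_tr_l|\le cW_l|t|$ on the relevant range. Take inner products with $b_i$ and subtract. This gives

$$\begin{aligned}|P_{ij}-b_i\cdot u_j|\le{}&c\sum_lW_l\,|x_l\cdot b_i|\,\Big(|s_l|t_l^2+|x_l\cdot e|\,|t_l|+(x_l\cdot e)^2\Big)\\&+c\,t_i^2+\sum_{x\in\{x_j,\tilde x_j\}}|x\cdot b_i|\,|x\cdot(v_i+e)| .\end{aligned}$$

By the arithmetic–geometric mean inequality, (6), and $|x_l\cdot b_i|\le c$, the right side is at most $c(Q_{ij}+\|e\|^2)\le cQ_{ij}$. □

*Proof of Theorem 2.* For $s,t\in[-1,1]^q$, Lemma 5 gives

$$\Big|\sum_{i\ne j}s_it_j\,b_i\cdot u_j\Big|\le\Big\|\sum_is_ib_i\Big\|\,\Big\|\sum_jt_ju_j\Big\|+\sum_i\|b_i\|\,\|u_i\|\le c\beta^2q .$$

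With Lemma 6, $\|P\|_\square\le c\beta^2q$. Taylor's theorem for $\sigma$ gives $M^a_{ij}=-d_iP_{ij}+O(P_{ij}^2)$, where $d_i\in[0,1]$ does not depend on $j$. Hence $\|M^a\|_\square\le c\beta^2q$, and $\mathrm{cs}(\mathcal A)\le c\,\mathrm E[\beta^2]$.

To bound $\beta$, return to the original coordinates. Let $\Sigma=\sum_lx_lx_l^\top$ and $\tilde\Sigma=\sum_l\tilde x_l\tilde x_l^\top$. Put $\lambda=16R\ln(4N^3)$ and $T=(\lambda I+\Sigma+\tilde\Sigma)^{-1/2}$.

Condition on the unordered pairs $\{z_l,\tilde z_l\}$. Then $T(\Sigma-\tilde\Sigma)T$ is distributed as $\sum_l\epsilon_lD_l$, where the $\epsilon_l$ are independent uniform signs and $D_l=T(x_lx_l^\top-\tilde x_l\tilde x_l^\top)T$. Since $\|Tx\|^2\le R/\lambda$, we have $\|\sum_lD_l^2\|\le2R/\lambda$. For symmetric $d\times d$ matrices (Tropp, 2012),

$$\Pr\Big[\Big\|\sum_l\epsilon_lD_l\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\|\sum_lD_l^2\|}\Big).$$

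Take $t=\frac12$ and $d\le2N$. With probability at least $1-N^{-2}$,

$$\Sigma+\tilde\Sigma\preceq\lambda I+4\Sigma\preceq(\lambda+4/W_{\min})H,$$

and so $\beta\le1+\lambda+4/W_{\min}$. In all cases $\beta\le1+2NR$. The theorem follows. □

## 7. Near-optimality

We show that loss stability cannot give Corollary 1, that the dependence on $\Lambda$ in Theorem 1 is optimal up to $\ln k$, and that exceptional thresholds exist.

**Separation from loss stability.**

**Theorem 3.** *Let $x$ be uniform on the unit sphere of $\mathbb R^m$, and let $y$ be an independent uniform sign. The least-squares SVM has $\mathrm{ls}(\tau)=\Omega(m^{-1/2})$, uniformly in $\tau\in[0.3,0.7]$.*

*Proof.* Every classifier has error $\frac12$, so $\mathrm{ls}(\tau)$ is the probability that redrawing one example changes a prediction.

For $m-1$ examples, let $H=I+\sum x_lx_l^\top$ and $w_0=H^{-1}\sum y_lx_l$. With probability $1-o(1)$ we have $\|H\|=O(1)$ (Vershynin, 2012, Theorem 5.39) and, by Chebyshev's inequality, $m/2\le\|\sum y_lx_l\|^2\le2m$. On this event, $\|w_0\|=\Theta(\sqrt m)$.

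Adding $(x,y)$ gives

$$w=w_0+\alpha H^{-1}x,\qquad \alpha=\frac{y-w_0\cdot x}{1+x^\top H^{-1}x}.$$

Define $w'$ and $\alpha'$ in the same way from an independent example $(x',y')$. With probability at least $\frac12$ we have $y\,(w_0\cdot x)\le0$, which forces $|\alpha|\ge\frac12$. By Chebyshev's inequality, with probability at least $0.96-o(1)$, both $|\alpha|$ and $|\alpha'|$ are at most $11$ and

$$|x\cdot x'|,\quad\frac{|w_0^\top H^{-1}x|}{\|w_0\|},\quad\frac{|w_0^\top H^{-1}x'|}{\|w_0\|}\ \le\ m^{-1/4}.$$

So, with constant probability, $d=w'-w$ has norm $\Theta(1)$ and makes an angle $\pi/2+o(1)$ with $w$.

For a fresh point $x''$, the pair $\sqrt m\,(w\cdot x''/\|w\|,\ d\cdot x''/\|d\|)$ then has a density converging locally uniformly to the standard Gaussian density. Let $t=\sigma^{-1}(\tau)\in[-1,1]$. The event

$$t-\|d\|/\sqrt m<w\cdot x''\le t,\qquad d\cdot x''\ge\|d\|/\sqrt m$$

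has probability $\Omega(\|d\|/\|w\|)=\Omega(m^{-1/2})$. On it the two predictions differ. □

In this example the right side of (3) is $\Omega(N^{-1/2})$ at every $\tau\in[0.3,0.7]$. By Corollary 1, the true variance is $O(\ln^3N/N)$ at most of these thresholds.

**Lower bound.** The next example is a local form of the familiar parity rule (Blum et al., 1999; Pintelas, 2027).

**Theorem 4.** *For all $n\ge1$, $k\ge2$, and $0<\Lambda\le4k$, there are a distribution and a scoring algorithm with $\mathrm{cs}(\mathcal A)\le\Lambda$ and*

$$\int_0^1\mathbf{var}\big(\mathtt{disc_{cv}}(\tau)\big)\,d\tau\ge\frac{\Lambda}{240\,N}.$$

*Proof.* Let $x$ be uniform on $\{1,\dots,n\}$, and let $y$ be an independent uniform sign. Let $h_S(x)$ be the product of the labels of the training examples with feature $x$. Set $\eta=\Lambda/(4k)$ and $f_S=(1+\eta h_S)/2$.

Each influence is at most $\eta$ in absolute value and is nonzero with probability at most $2/n$. Hence $\mathrm{cs}(\mathcal A)\le4\eta m/n\le\Lambda$.

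For $|\tau-\frac12|<\eta/2$ the classifier is $h_S$, and its unbiased loss is $-yh_S(x)/2$. Fix $z\in T_1$ and $z'\in T_2$, and condition on all features. Their unbiased losses have covariance $\frac14$ if $x=x'$ and no other example of $T_1\cup T_2$ has this feature. Otherwise they are uncorrelated. Thus

$$\mathbf{cov}(\mathtt{disc}_1,\mathtt{disc}_2)=\frac1{4n}\Big(1-\frac1n\Big)^{2n-2}\ge\frac1{4e^2n}.$$

By (1), the variance is at least $1/(60n)$ on an interval of length $\eta$. □

For $\Lambda\ge4k$, the case $\eta=1$ already matches the hold-out bound (2) up to a constant.

**Exceptional thresholds.** Let all features equal one unit vector, and let the labels be uniform. At $\tau=\frac12$ the least-squares SVM is the majority rule. Take $k=N$ even. With probability $\Theta(N^{-1/2})$ the labels are balanced, every held-out prediction is wrong, and $\mathtt{disc_{cv}}=\frac12$. The variance at this threshold is therefore $\Omega(N^{-1/2})$. So Corollary 1(a) cannot hold at every threshold.

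## 8. Noisy setting

For monotone rules we can fix the threshold and vary the data instead. A classification rule $S\mapsto h_S$ is *monotone* if, for all $S$, $x$, and $x'$,

$$h_{S\cup(x',-1)}(x)\le h_S(x)\le h_{S\cup(x',+1)}(x).$$

Examples are the $t$-nearest neighbor rule for any $t<m$, with distance ties broken by independent tags, and the kernel vote with any nonnegative kernel.

Given $\mathcal D$ and $\delta>0$, let $\mathcal D_\theta$ be obtained by replacing the label, with probability $\delta$, by a coin that shows $+1$ with probability $\theta$.

**Theorem 5.** *For every monotone rule, every $\mathcal D$, and the zero-one loss,*

$$\int_0^1\mathbf{var}_{\mathcal D_\theta}(\mathtt{disc_{cv}})\,d\theta\le\frac1N\Big(\frac14+\frac2\delta\Big).$$

*Proof.* We use the differentiation formula of Margulis (1974) and Russo (1981). Let $P(\theta)=\Pr[h_S(x)=1]$ for $S\sim\mathcal D_\theta^m$. For $S_0\sim\mathcal D_\theta^{m-1}$ and independent features $x,x'$, let

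$$I(\theta)=\Pr\big[h_{S_0\cup(x',+1)}(x)\ne h_{S_0\cup(x',-1)}(x)\big].$$

The measure $\mathcal D_\theta$ is affine in $\theta$, and its feature marginal is fixed. The product rule and monotonicity give $P'(\theta)=m\delta I(\theta)$. Hence $\int_0^1I(\theta)\,d\theta\le1/(m\delta)$.

By monotonicity again, adding an example to $S_0$ changes a prediction with probability at most $I(\theta)$. So $\mathrm{mss}\le2I(\theta)$, and (3) completes the proof. □

For $\theta\in[\frac14,\frac34]$, every hypothesis has error between $\delta/4$ and $1-\delta/4$. For constant $\delta$, most such $\theta$ therefore give an $\Omega(k)$ variance reduction. For $t$-nearest neighbors the constant does not depend on $t$, whereas the stability bound used by Kumar et al. (2013) grows like $\sqrt t$.

## 9. Conclusions

Cross-validation can estimate an error rate at nearly the independent-sample rate even when the predictions are too unstable for loss stability to show it. It suffices that the influences on the scores cancel in cut norm, and the remaining failures then occupy few thresholds.

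Our bounds concern the average risk of the fold hypotheses, not the risk of a hypothesis retrained on all the data. They do not cover the hinge loss, and the constant for logistic regression grows rapidly with $R$. We do not know whether the factor $\ln k$ in Theorem 1 is necessary.
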